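# The Price of Strong Mixing for Prediction with Weak Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for principal component regression are stated under either α-mixing or β-mixing, and the choice is usually regarded as technical. This paper shows that it changes what can be learned. Let $K$ eigenvalues of the covariance matrix of $p$ predictors be of order $p^\alpha$, with $\alpha>1/2$, and let the mixing coefficients decay as $l^{-a}$, with $a>4$. Under β-mixing, the rate $K/T$ of a forecaster who observes the principal components is attainable however fast $p$ grows. Under α-mixing there is a sharp threshold at

$$p^{2-2\alpha}=T^{\,1+a+a/(2a+1)}.$$

Below it, a simple rule attains the rate $K/T$. Above it, no forecasting rule does.

**Keywords:** principal component regression, weak factors, strong mixing, oracle inequality, minimax lower bound

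**JEL:** C13, C14, C22, C55

## 1 Introduction

Principal component regression (PCR) forecasts a target $Y_t$ from the leading principal components of a $p$-dimensional vector $X_t$. Brownlees, Guðmundsson and Wang (2026, henceforth BGW) analyze it for dependent data, with no model linking $Y_t$ to $X_t$ and with $K$ eigenvalues of order $p^\alpha$. They ask when the estimation error is of order $K/T$, the optimal rate when the population components are observed (Tsybakov, 2003). Their conditions for this rate, up to a logarithm, require $p^{2-2\alpha}$ to be at most of order $T$.

The presentation of BGW assumes α-mixing, whereas their article assumes β-mixing. We ask whether the distinction matters: *does the number of predictors compatible with the rate $K/T$ depend on which mixing coefficient is assumed to be small?*

Write $p^{2-2\alpha}\asymp T^r$, suppose that the coefficients decay as $l^{-a}$, and set

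$$\phi=\frac{2a(a+1)}{2a+1}=a+\frac a{2a+1}.$$

Under β-mixing, we show that the rate $K/T$ is attainable for every $r$. Under α-mixing, it is attainable when $r<1+\phi$ and unattainable when $r>1+\phi$. When $r\ge2+\phi$, no rule is even uniformly consistent. The reason is that α-mixing tolerates a tiny correlation between distant dates in each of many coordinates. In aggregate, these correlations conceal the strength of the leading component.

Three bodies of work are closest to this paper. The first concerns PCR with independent data, including Bing et al. (2021) and Hucker and Wahl (2023). The bounds of Kim et al. (2026) identify a bias that is of order $T^{r-2}$ in our scaling when $r<2$, and Zhao (2026) corrects it for Gaussian designs. The second concerns learning under β-mixing, where distant blocks can be replaced by independent ones (Berbee, 1979; Yu, 1994) and dependence need not affect the leading rate (Ziemann et al., 2024). The third concerns α-mixing in Hilbert spaces, where a covariance inequality survives (Dehling and Philipp, 1982) but coupling fails (Dehling, 1983). We are not aware of an earlier sharp minimax separation of the two conditions in regression.

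Section 2 gives the assumptions and the forecasting rule. Section 3 states the upper and lower bounds, Section 4 proves the upper bound, and Section 5 concludes. The appendix contains the remaining proofs.

## 2 Notation, Preliminaries and Assumptions

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|U\|_{L_q}=(\mathbb E\|U\|^q)^{1/q}$. Constants $c,C>0$ may change from line to line.

Let $\{(Y_t,X_t)\}_{t\in\mathbb Z}$ be strictly stationary with mean zero, and let $\mathcal D_T$ be the observations at dates $1,\dots,T$. A *forecasting rule* is any measurable function $\hat f(\mathcal D_T,x)$. Its risk is

$$R(\hat f)=\mathbb E[(Y-\hat f(\mathcal D_T,X))^2\mid\mathcal D_T],$$

where $(Y,X)$ is an independent draw from the stationary law. We write $R(\theta)$ for the risk of $x\mapsto\theta'x$, and $R^*=\min_\theta R(\theta)$.

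Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\mathbb E X_tX_t'$, and let $V_K$ collect the first $K$ eigenvectors. The approximation error of the population components is $A=\min_{\vartheta}R(V_K\vartheta)-R^*$.

Fix $C_0\ge3$, $C_1\ge1$, $a>4$ and $\alpha\in(1/2,1]$.

**Assumption 1 (Distribution).** For all $q\ge2$ and $v\in\mathbb R^p$, we have $\|Y_t\|_{L_q}\le C_0\sqrt q$ and $\|v'X_t\|_{L_q}\le C_0\sqrt q\,\|v'X_t\|_{L_2}$.

Let $\alpha(l)$ be the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over events $E$ determined by dates $t\le0$ and $F$ determined by dates $t\ge l$. Let $\beta(l)\ge\alpha(l)$ be the total variation distance between the joint law of these two halves and the product of their laws.

**Assumption 2 (Dependence).** $\alpha(l)\le C_1l^{-a}$ for all $l\ge1$.

**Assumption 2\* (Dependence).** $\beta(l)\le C_1l^{-a}$ for all $l\ge1$.

**Assumption 3 (Eigenvalues).** $p^\alpha/C_0\le\lambda_K\le\lambda_1\le C_0p^\alpha$ and $\lambda_{K+1}\le C_0$.

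**Assumption 4 (Dimensions).** $K$ is fixed and $p=\lceil T^{r_p}\rceil$ for some $r_p>0$. We set $r=2(1-\alpha)r_p$.

The rule we analyze does not compute principal components. Let $J=\lceil\log^2T\rceil$. Choose successive blocks $I_1,\dots,I_J\subset\{1,\dots,T\}$ of lengths $n_j=\lfloor T/(4(J-j+1)^2)\rfloor$, separated by gaps of length $l_T=\lfloor T/(2J)\rfloor$. Set $\hat\theta_0=0$ and

$$\hat\theta_j=\hat\theta_{j-1}+\frac1{C_0p^\alpha n_j}\sum_{t\in I_j}X_t(Y_t-X_t'\hat\theta_{j-1}),\qquad\hat\theta=\hat\theta_J.\tag{1}$$

This is one-pass gradient descent with growing batches, a standard method (e.g., Friedlander and Schmidt, 2012). It needs the order of $\lambda_1$, but neither $K$ nor $a$. Its relevant feature is that it uses $X_s'X_t$ only for distant $s$ and $t$, in the spirit of the deletion of diagonal terms by Chen and Qin (2010).

## 3 Performance of Forecasting Rules

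In what follows, "sufficiently large" is uniform over the processes that satisfy the assumptions.

**Theorem 1.** *(i) Suppose that Assumptions 1–4 hold and $r\le1+\phi+1/(8a+6)$. There is a constant $C=C(C_0,C_1,a)$ such that, for every $\eta\in(0,1)$ and all sufficiently large $T$,*

$$R(\hat\theta)-R^*\le(1+\eta)A+\frac{CK}{\eta T}+T^{\,r-2-\phi+\eta}$$

*with probability at least $1-\eta$.*

*(ii) If Assumption 2\* replaces Assumption 2, the bound holds for every $r$, and without its last term.*

**Theorem 2.** *Suppose that $r>1+\phi$. There is a constant $c>0$ with the following property. For all sufficiently large $T$ and every forecasting rule $\hat f$, some process satisfying Assumptions 1–4 has $A=0$ and*

$$R(\hat f)-R^*\ge c\min\{1,\;T^{\,r-2-\phi}\}$$

*with probability at least $1/40$.*

We make three remarks.

First, the theorems locate the threshold for the rate $K/T$ at $r=1+\phi$. For $1+\phi\le r\le1+\phi+1/(8a+6)$, the rule (1) has estimation error at most $T^{r-2-\phi+o(1)}$. The exponent in Theorem 2 is therefore sharp on an interval above the threshold.

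Second, $\phi$ comes from balancing two time scales. The process in Theorem 2 contains rare links, each of which correlates two distant stretches of $L$ dates. With constant probability no link falls inside the sample, and all autocovariances then appear shifted by some $\Delta$. The links contribute about $T\Delta$ to $\alpha(l)$ at lags below $L$, and $(T\Delta)^2T/L$ at lags up to $T$. Thus Assumption 2 permits

$$(T\Delta)^2\asymp\min\{L^{-2a},\,T^{-a}L/T\}.$$

The maximum is $T^{-\phi}$, reached at $L_*=T^{(a+1)/(2a+1)}$. Theorem 1 shows that no other form of dependence gives a lower threshold.

Third, consider geometric mixing, $\alpha(l)\le\exp(-C_\alpha l^{r_\alpha})$, as in BGW. Assumption 2 then holds for every $a$, so the rate $K/T$ is attainable for every polynomial $p$. The separation reappears in exponential dimension. For $\alpha<1$ and $\log p\ge CT^{r_\alpha}$, the proof of Theorem 2 with $\Delta=\delta_0$ rules out uniform consistency; see (A.9). The proof of Theorem 1(ii), by contrast, uses no upper bound on $p$.

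## 4 Proof of Main Result

We write $\xi\prec b$ if, for every $\epsilon>0$, there is $c>0$ such that $\mathbb P(\xi>T^\epsilon b)\le T^{-c}$ for large $T$, uniformly over processes and indices. This relation is preserved by products, and by sums and maxima of polylogarithmically many terms.

Set $D=p^{1-\alpha}$ and $h=p^{1-2\alpha}$, so that $D^2=ph\asymp T^r$ and $p^{-\alpha}\le h\le T^{-c}$. Rescale the predictors as

$$x_t=(C_0p^\alpha)^{-1/2}V_K'X_t,\qquad u_t=(C_0p^\alpha)^{-1/2}(I-V_KV_K')X_t.$$

The matrix $\Lambda=\mathbb Ex_tx_t'$ has spectrum in $[C_0^{-2},1]$. Moreover, $\|\mathbb Eu_tu_t'\|\le p^{-\alpha}$ and $\|u_t\|_{L_q}\le C\sqrt{qD}$.

Write the best linear predictor as $\vartheta'x_t+\gamma'u_t$, so that $A=\mathbb E(\gamma'u_t)^2\le C$. Let $e_t=Y_t-\vartheta'x_t$ and $b=\mathbb Eu_te_t$. Then $\mathbb Ex_te_t=0$ and $\|b\|^2\le p^{-\alpha}A$.

Let $\hat\Lambda_j$, $m_j$, $S_j$, $g_{j0}$ and $g_{jk}$, for $1\le k\le K$, be the averages over $I_j$ of $x_tx_t'$, $x_te_t$, $u_tu_t'$, $u_te_t-b$ and $u_tx_{tk}$, respectively. In the rescaled coordinates, write $\hat\theta_j$ as $(\vartheta+d_j,w_j)$. Then (1) becomes

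$$d_j=(I-\hat\Lambda_j)d_{j-1}+m_j-(g_{jk}'w_{j-1})_{k=1}^K,\tag{2}$$

$$w_j=(I-S_j)w_{j-1}+b+g_{j0}-\sum_{k=1}^Kd_{j-1,k}\,g_{jk}.\tag{3}$$

The difficulty is the last term of (2), an inner product of two long vectors built from distant blocks. Three propositions control it.

Call $Z_t=Z(Y_t,X_t)\in\mathbb R^p$ a *standard sequence* if it is centered, $\|Z_t\|_{L_q}\le Cq$ for all $q\ge2$, and $\|v'Z_t\|_{L_4}\le C\|v\|/\sqrt p$ for all $v$. Put $Z(I)=\sum_{t\in I}Z_t$. Each $g_{jk}$ equals $\sqrt D\,Z(I_j)/n_j$ for a standard sequence. The propositions hold under Assumptions 1–4.

**Proposition 1.** *For standard sequences $Z,\tilde Z$ and $i\ne j$,*

$$(Z(I_i)'\tilde Z(I_j))^2\prec T^2\,(T/p+T^{-\phi}).$$

**Proposition 2.** *Let $Z$ be standard. Let $Q$ be a random matrix of rank at most $T$ with $\|Q'Q\|_F\le1$, determined by the blocks on one side of $I_j$. Then*

$$\|QZ(I_j)\|^2\prec T\chi,\qquad\text{where }\ \chi=\frac{\sqrt T}p+T^{-\psi},\quad\psi=\frac{4a(a+1)}{4a+3}.$$

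**Proposition 3.** *We have $\|\mathbb ES_j^2\|\le Ch$ and $\|S_j^2\|_F\prec\kappa$, where $\kappa=\sqrt T\,(D^2/T^2+h)$.*

**Proof of Theorem 1(i).** *Step 1: stability of (3).* Let $v$ be a unit vector determined by the blocks before $I_j$. Apply the covariance inequality (A.1) to $vv'$ and $S_j^2\,1\{\|S_j^2\|_F\le T^\epsilon\kappa\}$. By Proposition 3,

$$\|S_jv\|^2\prec h+T^{-a}\kappa\le C(h+T^{r-a-3/2})\le T^{-c}.\tag{4}$$

The last step uses $r-a-3/2\le1/(8a+6)-1/(4a+2)<0$.

Decompose $w_j=z_j+\rho_j$, where $z_j=\sum_{i\le j}(g_{i0}-\sum_kd_{i-1,k}g_{ik})$. Then $\rho_0=0$ and

$$\rho_j=(I-S_j)\rho_{j-1}+b-S_jz_{j-1}.$$

By (4), with probability at least $1-T^{-c}$ we have $\|S_j\rho_{j-1}\|\le\|\rho_{j-1}\|/J$ for all $j$. Setting $\Omega=1+\max_j\|d_j\|$, we obtain

$$\max_j\|\rho_j\|\le CJ^2\,\Omega\Big(\|b\|+\max_{i<j,\,k}\|S_jg_{ik}\|\Big).\tag{5}$$

The variance bound (A.2) gives $\|g_{ik}\|^2\prec D/T$. Hence, by (4) and (5),

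$$\|w_j\|^2/\Omega^2\prec D/T+p^{-\alpha}A.\tag{6}$$

*Step 2: the cross term.* We claim that

$$(g_{jk}'w_{j-1})^2/\Omega^2\prec\zeta,\qquad\zeta=h/T+T^{r-2-\phi}.\tag{7}$$

Proposition 1 gives $(g_{jk}'z_{j-1})^2/\Omega^2\prec(D/T)^2(T/p+T^{-\phi})\le C\zeta$.

For $\rho_{j-1}$, apply Proposition 2 twice: on $I_j$ with $Q=\rho_{j-1}'/\|\rho_{j-1}\|$, and on $I_i$ with $Q=S_j/\|S_j^2\|_F^{1/2}$, where $0/0=0$. Together with the Cauchy–Schwarz inequality and (4), this yields

$$\frac{(g_{jk}'\rho_{j-1})^2}{\|\rho_{j-1}\|^2}\prec\frac DT\min\{1,\chi\},\qquad\|S_jg_{ik}\|^2\prec\frac DT\min\{1,\chi\kappa\}.$$

By (5),

$$(g_{jk}'\rho_{j-1})^2/\Omega^2\prec h/T+(D/T)^2\min\{1,\chi^2\kappa\}.$$

If $p\le T$, then $(D/T)^2\le h/T$. If $p>T$, expanding the product gives

$$(D/T)^2\chi^2\kappa\le C\big(h^2T^{-3/2}+T^{r-3/2-2\psi}+T^{2r-7/2-2\psi}\big).$$

The second term is at most $T^{r-2-\phi}$ because $2\psi\ge\phi+1/2$. So is the third, because

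$$r\le1+\phi+\frac{2a+3}{(4a+2)(4a+3)}=\frac32+2\psi-\phi.$$

This proves (7).

*Step 3: conclusion.* By (A.2), $\mathbb E\|m_j\|^2\le CK/n_j$ and $\|\hat\Lambda_j-\Lambda\|^2\prec1/T$. Thus, with probability tending to one, $\|I-\hat\Lambda_j\|\le q_0:=1-1/(2C_0^2)$ for all $j$. Equations (2) and (7) then give $\Omega\le C+o(1)\Omega$, so $\Omega\le C$. It follows that, for every $\epsilon>0$ and with probability tending to one,

$$\|d_J\|\le Cq_0^J+\sum_jq_0^{J-j}\|m_j\|+T^\epsilon\sqrt\zeta.$$

The first term is $o(1/T)$. The choice of $n_j$ makes the $L_2$ norm of the sum at most $C\sqrt{K/T}$. Finally,

$$R(\hat\theta)-R^*\le\|d_J\|^2+(1+\eta/2)A+(1+2/\eta)\,p^{-\alpha}\|w_J\|^2,$$

and (6) gives $p^{-\alpha}\|w_J\|^2/\Omega^2\prec h(1/T+A)$. Since $h\le T^{-c}$, Markov's inequality and a small enough $\epsilon$ complete the proof. ∎

**Proof of Theorem 1(ii).** The joint law of block $I_j$ and the earlier blocks is within total variation distance $\beta(l_T)\le T^{-1}$ of the product law. For a unit vector $v$ determined by the earlier blocks, Proposition 3 and (A.2) therefore give

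$$\|S_jv\|^2\prec h,\qquad(g_{jk}'v)^2\prec p^{-\alpha}/T.$$

The first bound replaces (4), so (6) holds. The second, combined with (6), gives (7) with $\zeta=h/T$. Step 3 is unchanged. ∎

## 5 Conclusions

With weak principal components, α-mixing and β-mixing at the same rate define different learning problems. Under β-mixing the oracle rate survives any number of predictors. Under α-mixing it is lost at an explicit polynomial threshold, far beyond the range covered by the guarantees of BGW.

Our results concern fixed $K$, a fixed confidence level and $a>4$. We do not determine the exact minimax exponent for $1+\phi+1/(8a+6)<r<2+\phi$.

## A Proofs

We use two published inequalities for variables with values in a Hilbert space. Their constants do not depend on the dimension.

The first is from Dehling and Philipp (1982). If $U$ is determined by dates up to $t$ and $V$ by dates from $t+l$ on, then for $2<q\le\infty$,

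$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le C\alpha(l)^{1-2/q}\|U\|_{L_q}\|V\|_{L_q}.\tag{A.1}$$

Taking $q=4$ gives, for centered $U_t=U(Y_t,X_t)$,

$$\mathbb E\Big\|\sum_{t=1}^nU_t\Big\|^2\le Cn\|U_1\|_{L_4}^2.\tag{A.2}$$

Suppose that $\mathcal G$ is generated by dates lying on one side of those of $U$, at distance at least $l$. Testing against the direction of $\mathbb E[U\mid\mathcal G]-\mathbb EU$ gives

$$\mathbb E\|\mathbb E[U\mid\mathcal G]-\mathbb EU\|\le C\alpha(l)\|U\|_{L_\infty}.\tag{A.3}$$

The second is Davis's inequality, $\mathbb E\|\sum\xi_k\|\le C\,\mathbb E(\sum\|\xi_k\|^2)^{1/2}$ for martingale differences $\xi_k$ (see Marinelli and Röckner, 2016). Subtracting conditional means, we get for any integrable sequence adapted to $(\mathcal G_k)$

$$\mathbb E\Big\|\sum_k\xi_k\Big\|\le C\,\mathbb E\Big(\sum_k\|\xi_k\|^2\Big)^{1/2}+C\sum_k\mathbb E\|\mathbb E[\xi_k\mid\mathcal G_{k-1}]\|.\tag{A.4}$$

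### A.1 Truncation at several scales

**Lemma A.1.** *Let $Z$ be standard and $\sqrt T\le L\le2T$. Over any fixed family of at most $CT/L$ intervals $P$ of length at most $L$, we have $\max_P\|Z(P)\|\prec\sqrt L$.*

*Proof.* We adapt the argument of Hoffmann-Jørgensen (1974). Let $Z^*=\max_{k\le L}\|Z_1+\dots+Z_k\|$, $x=T^\epsilon\sqrt L$ and $s=\lceil\sqrt L\rceil$. Dyadic chaining and (A.2) give $\mathbb E(Z^*)^2\le CL\log^2T$, so $\mathbb P(Z^*>x)\le T^{-\epsilon}$. Also, $\max_{t\le L}\|Z_t\|\le x/s$ outside an event whose probability is smaller than any power of $1/T$.

Suppose that this last bound holds and $Z^*>y+2x$. If the norm of the partial sums first exceeds $y$ at date $k$, then some partial sum starting at $k+s$ has norm above $x$. Summing over $k$ and using the definition of $\alpha(s)$,

$$\mathbb P(Z^*>y+2x)\le T^{-\epsilon}\,\mathbb P(Z^*>y)+CL^{1-a/2}.$$

Iteration gives $\mathbb P(Z^*>2\lceil1/\epsilon\rceil x)\le T^{-1}+CL^{1-a/2}$. The union bound over the family is $C(T^{-1/2}+T^{1-a/4})$, which suffices because $a>4$. ∎

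Fix a small $\epsilon>0$ and a block $I$. Write $\lesssim$ for inequality up to a factor $C_\epsilon T^{C\epsilon}$, with $C$ independent of $\epsilon$. In particular, $\alpha(l_T)\lesssim T^{-a}$.

Let $2T\ge L_0\ge\dots\ge L_N\ge\sqrt T$ be powers of two, with $N$ depending only on $\epsilon$. Let $\mathcal P_m$ be the partition of $I$ induced by the intervals $((k-1)L_m,kL_m]$. It has at most $CT/L_m\le C\sqrt T$ pieces. Put

$$B_m=T^\epsilon\sqrt{L_m},\qquad\omega=\frac{L_0}{pL_N}\le\frac{2\sqrt T}p.$$

We define truncated sums $U_P$ recursively. For $P\in\mathcal P_N$, start from $Z(P)$. For $P\in\mathcal P_m$ with $m<N$, start from the sum of the $U$'s of its children in $\mathcal P_{m+1}$. At each level $m$, replace this vector by zero if its norm exceeds $B_m$.

Each $U_P$ is determined by the dates in $P$. By Lemma A.1, with probability at least $1-T^{-c}$ we have $U_P=Z(P)$ for all pieces at all levels. Since $|v'U_P|$ is at most the sum of $|v'Z(\cdot)|$ over the finest pieces in $P$, (A.2) gives

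$$\|\mathbb EU_PU_P'\|\le CL_m\omega,\qquad P\in\mathcal P_m.\tag{A.5}$$

Let $U$ and $\tilde U$ be truncated sums at levels $m$ and $n$, over pieces at distance at least $l$. Applying (A.1) to $UU'$ and $\tilde U\tilde U'$ gives

$$\mathbb E(U'\tilde U)^2\le CB_m^2B_n^2(\omega+l^{-a}).\tag{A.6}$$

Let $H_m=\sum_{P\in\mathcal P_m}U_PU_P'$. Let $\mathcal E_m$ be the event that the Gram matrix of $(U_P)_{P\in\mathcal P_m}$, with its three central diagonals deleted, has Frobenius norm at most $B_m^2$. On $\mathcal E_m$,

$$\|H_m\|\le4B_m^2,\qquad\|H_m\|_F\lesssim\sqrt{TL_m}.$$

In all cases, $\|H_m\|_F\le\operatorname{tr}H_m\lesssim T$ and $\|\mathbb EH_m\|\le CT\omega$.

Non-adjacent pieces are at distance at least $\sqrt T$, so (A.6) gives $\mathbb P(\mathcal E_m^c)\le CT(\omega+T^{-2})$. Consequently,

$$(\omega+T^{-a})\,\mathbb P(\mathcal E_m^c)\le C(\omega+T^{-a-1}).\tag{A.7}$$

**Lemma A.2.** *Let $\mathcal G$ be generated by the blocks on one side of $I$, let $Q$ be a bounded $\mathcal G$-measurable matrix, and let $L_m\le l_T$. For any deterministic unit vectors $y_P$,*

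$$\mathbb E\Big\|\sum_{P\in\mathcal P_m}y_P\otimes QU_P\Big\|\le C\,\mathbb E\big[\langle Q'Q,H_m\rangle^{1/2}\big]+C\sum_{P\in\mathcal P_m}\mathbb E\|Qv_P\|.$$

*Here $v_P=\mathbb E[U_P\mid\mathcal G_P]$ for some $\mathcal G_P\supset\mathcal G$, and $\mathbb E\|v_P\|\le CB_m(\sqrt\omega+L_m^{-a})$.*

*Proof.* Treat the odd and even pieces separately, and order each group moving away from the blocks that generate $\mathcal G$. Let $\mathcal G_P$ be generated by $\mathcal G$ and the preceding pieces of the group. These dates lie on one side of $P$, at distance at least $L_m$. Apply (A.4), and then (A.3) and (A.5). ∎

### A.2 Proofs of the propositions

**Proof of Proposition 1.** Take $N=\lceil1/\epsilon\rceil$, and let $L_m$ be the smallest power of two that is at least $T(L_*/T)^{m/N}$. Then $L_{m-1}/L_m\le2T^\epsilon$, and $L_1\le l_T$ for large $T$. Truncate on both blocks, marking the second with tildes, and set

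$$\Phi(m,n)=\mathbb E\big[\langle H_m,\tilde H_n\rangle^{1/2}\big],\qquad\nu^2=T/p+T^{-\phi}.$$

Each block is a single piece at level $0$. By Markov's inequality, it therefore suffices to show that $\Phi(0,0)\lesssim T\nu$. We do so by refining the two blocks alternately, which keeps their scales comparable.

Let $m\ge1$ and $|m-n|\le1$. In Lemma A.2, let the rows of $Q$ be the truncated sums of the second block at level $n$, so that $Q'Q=\tilde H_n$. Assign orthonormal vectors to the pieces of $\mathcal P_{m-1}$, and let $y_P$ be the vector assigned to the parent of $P$. Truncation only replaces vectors by zero, so the left side of the lemma is at least $\Phi(m-1,n)$.

Splitting on $\tilde{\mathcal E}_n$ and using the conditional Jensen and Cauchy–Schwarz inequalities,

$$\mathbb E\|Qv_P\|\le2B_n\,\mathbb E\|v_P\|+\big(\mathbb P(\tilde{\mathcal E}_n^c)\,\mathbb E\|QU_P\|^2\big)^{1/2}.$$

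By (A.6), $\mathbb E\|QU_P\|^2\lesssim\sqrt T\,L_mL_n(\omega+T^{-a})$. Now use (A.7), $L_m^{-2a}\le L_*^{-2a}=T^{-\phi}$ and $\phi<a+1/2$. These give $\mathbb E\|Qv_P\|\lesssim\sqrt{L_mL_n}\,\nu$.

There are at most $CT/L_m$ pieces, and $L_n\lesssim L_m$. Hence

$$\Phi(m-1,n)\le C\,\Phi(m,n)+C_\epsilon T^{1+C\epsilon}\nu.$$

The same holds with the blocks interchanged. Following the path $(0,0),(1,0),(1,1),\dots,(N,N)$ gives

$$\Phi(0,0)\lesssim\Phi(N,N)+T\nu.$$

To bound $\Phi(N,N)$, split on $\mathcal E_N\cap\tilde{\mathcal E}_N$. By (A.1),

$$\mathbb E\langle H_N1_{\mathcal E_N},\tilde H_N1_{\tilde{\mathcal E}_N}\rangle\lesssim T^2\omega+T^{-a}\,TL_*=T^2(\omega+T^{-\phi}).$$

Likewise, $\mathbb E\langle H_N,\tilde H_N\rangle\lesssim T^2(\omega+T^{-a})$. By the Cauchy–Schwarz inequality and (A.7), the complement of the event contributes $\lesssim T(\omega+T^{-a-1})^{1/2}$. Thus $\Phi(N,N)\lesssim T\nu$. ∎

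**Proof of Proposition 2.** Use a single scale: $N=0$ and $L=L_0\asymp T^{(2a+3)/(4a+3)}$. Then $\omega=1/p$, and $M=T/L\le\sqrt T$ satisfies

$$ML^{-2a}\asymp T^{-a}M^{-1/2}\asymp T^{-\psi}.$$

Apply Lemma A.2 with $y_P=1$. Since $\|Q\|\le1$,

$$\Big(\sum_P\mathbb E\|Qv_P\|\Big)^2\lesssim TM(\omega+L^{-2a})\lesssim T\chi.$$

Since $\operatorname{tr}Q'Q\le\sqrt T$, (A.1) gives

$$\mathbb E\langle Q'Q,H_01_{\mathcal E_0}\rangle\lesssim T^{3/2}\omega+T^{1-a}M^{-1/2},\qquad\mathbb E\langle Q'Q,H_0\rangle\lesssim T^{3/2}\omega+T^{1-a}.$$

Splitting on $\mathcal E_0$ and using (A.7) yields $\mathbb E[\langle Q'Q,H_0\rangle^{1/2}]\lesssim\sqrt{T\chi}$. Markov's inequality completes the proof. ∎

**Proof of Proposition 3.** For a deterministic unit vector $v$, (A.2) gives $\mathbb E\|S_jv\|^2\le p^{-2\alpha}+Ch/n_j$. This is the first claim.

Next, $\|S_j^2\|_F^{1/2}$ is the Schatten 4-norm of the matrix $(u_s'u_t/n_j)_{s,t\in I_j}$. For an independent copy $\tilde u$ of $u_0$, we have $\mathbb E(u_0'\tilde u)^4\le Ch^2$. Fix $a'\in(4,a)$ and apply (A.1) to $u_0^{\otimes4}$ and $u_k^{\otimes4}$ with $q$ large. This gives

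$$\mathbb E(u_0'u_k)^4\le Ch^2+CD^4(1+|k|)^{-a'}.$$

Split the matrix into its diagonals. The Schatten 4-norm of a single diagonal is the $\ell_4$ norm of its entries, so

$$\mathbb E\|S_j^2\|_F^{1/2}\le Cn_j^{-3/4}\sum_{|k|<n_j}\big(\sqrt h+D(1+|k|)^{-a'/4}\big)\le Cn_j^{1/4}\big(\sqrt h+D/n_j\big).$$

The second claim follows. ∎

### A.3 Proof of Theorem 2

The construction draws on two known ideas. Maximal correlation does not grow when independent coordinates are stacked (Witsenhausen, 1975). A rare event that is absent from the sample leaves an undetectable bias, as in lower bounds for mean estimation (Devroye et al., 2016).

We take $K=1$. For general $K$, run the construction on $p-K+1$ coordinates and append $K-1$ independent i.i.d. $N(0,p^\alpha)$ coordinates.

The hypothesis $r>1+\phi$ forces $\alpha<1$. For a small $c_0\in(0,1)$, set

$$L=\lceil L_*\rceil,\qquad\delta_0=3p^{\alpha-1},\qquad\Delta=\min\{\delta_0,\,c_0T^{-1-\phi/2}\},\qquad\delta_1=\delta_0+\Delta.$$

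*Step 1: two models.* Given a covariance kernel $\Gamma$ on $\mathbb Z$, let the $p$ coordinates of $\{\varepsilon_t\}$ be independent centered Gaussian processes with that kernel. Independently, let $Y_t$ be i.i.d. uniform on $[-1,1]$ and let $\tilde\varepsilon_t$ be i.i.d. $N(0,I_p)$. For $\mu\in\mathbb R^p$, put

$$X_t=Y_t(\mu+\varepsilon_t)+\sqrt{1-Y_t^2}\;\tilde\varepsilon_t.$$

In Model 0, $\Gamma=(1-\delta_0)I$, so the data are i.i.d.

In Model 1, $\Gamma$ is random. A *link* is a pair of integers $(i,j)$ with $0<j-i\le T$. Attach to the links i.i.d. Bernoulli variables $\xi_{ij}$ with mean $\pi=T^{-2}$. For $t<s$, let $\mathcal N(t,s)$ be the set of links with $t\le i<t+L$ and $s-L<j\le s$.

The size $N(k)$ of this set depends only on $k=s-t$ and is at most $L^2$. It equals $L^2$ for $2L\le k\le T$ and vanishes for $k\ge3T$. Put $\tau(k)=-\Delta(1-N(k)/L^2)\,1\{k<2L\}$. Define $\Gamma_{tt}=1-\delta_1$ and

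$$\Gamma_{ts}=\Gamma_{st}=\tau(s-t)+\frac\Delta{\pi L^2}\sum_{(i,j)\in\mathcal N(t,s)}(\xi_{ij}-\pi).$$

The absolute off-diagonal row sums are at most $C\Delta T^3$, which tends to zero because $\phi>4$. Hence $I/2\le\Gamma\le3I/2$ for every $\xi$. The construction is shift invariant, so the process is strictly stationary. By the choice of $\tau$,

$$\xi_{ij}=0\text{ for all }1\le i<j\le T\quad\Longrightarrow\quad\Gamma_{ts}=-\Delta\text{ for all }1\le t<s\le T.\tag{A.8}$$

In Model $k\in\{0,1\}$, the law of $X_t$ given $Y_t$ is $N(Y_t\mu,(1-\delta_kY_t^2)I_p)$. Therefore

$$\mathbb EX_tX_t'=\tfrac13\mu\mu'+(1-\delta_k/3)I_p,\qquad\mathbb EX_tY_t=\mu/3,\qquad\|v'X_t\|_{L_q}\le|v'\mu|+\sqrt q\,\|v\|.$$

So Assumption 1 holds and $A=0$. Call $\mu$ *typical* if $\|\mu\|^2/(p\delta_k)\in[0.9,1.1]$. For typical $\mu$, Assumption 3 holds and $R^*\le R(\mu/\|\mu\|^2)\le p^{-\alpha}$.

*Step 2: Model 1 satisfies Assumption 2.* Conditioning on the i.i.d. variables reduces the claim to the process $\{\varepsilon_t\}$. It suffices to bound $\operatorname{Cov}(f^-,f^+)$ for indicators determined by $\varepsilon$ on finite sets of dates $\mathcal T_-\subset(-\infty,0]$ and $\mathcal T_+\subset[l,\infty)$. Let $\Gamma_-$ and $\Gamma_+$ be the corresponding diagonal blocks of $\Gamma$, and let $G$ be the off-diagonal block.

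The matrix $\Gamma_-$ depends only on links with $j\le0$, and $\Gamma_+$ only on links with $i\ge l$. Let $\mathcal H$ be generated by these two disjoint families. The variables $\mathbb E[f^-\mid\xi]$ and $\mathbb E[f^+\mid\xi]$ are independent, so

$$\operatorname{Cov}(f^-,f^+)=\mathbb E\operatorname{Cov}(f^-,f^+\mid\xi).$$

Put $W=\Gamma_-^{-1/2}G\,\Gamma_+^{-1/2}$, so that $\|W\|\le1$. The Hermite expansion for jointly Gaussian vectors (Janson, 1997, Chapter 4) gives

$$\operatorname{Cov}(f^-,f^+\mid\xi)=\sum_{n\ge1}\langle f_n^-,(W\otimes I_p)^{\otimes n}f_n^+\rangle.$$

Here $f_n^\pm$ are the normalized Hermite coefficient tensors of $f^\pm$, viewed as functions of the whitened vectors. They are $\mathcal H$-measurable and satisfy $\sum_n\|f_n^\pm\|^2\le1$. With $\bar G=\mathbb E[G\mid\mathcal H]$, it follows that

$$\begin{aligned}|\operatorname{Cov}(f^-,f^+)|&\le\mathbb E\sup_{n\ge1}\|\mathbb E[W^{\otimes n}\mid\mathcal H]\|\\&\le2\,\mathbb E\|\bar G\|+4\,\mathbb E\|\mathbb E[G\otimes G\mid\mathcal H]\|+8\,\mathbb E\|G\|^3.\end{aligned}$$

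This bound does not involve $p$.

Let $\sigma=\Delta T^2/L$. Let $\iota_i^-$ and $\iota_j^+$ be the indicator vectors of $(i-L,i]\cap\mathcal T_-$ and $[j,j+L)\cap\mathcal T_+$. Then

$$G=G_0+\frac\sigma L\sum_{(i,j)}(\xi_{ij}-\pi)\,\iota_i^-(\iota_j^+)',$$

where $G_0$ is deterministic, $\|G_0\|\le2L\Delta\,1\{l<2L\}$ and $\|\iota_i^-(\iota_j^+)'\|\le L$. A link contributes only if $i<L$ and $j>l-L$. There are at most $CT^2$ such links, and $G=0$ when $l\ge3T$. We bound the three terms in turn.

First, at most $2LT$ contributing links belong to the families generating $\mathcal H$, and none does if $l\ge L$. Since $\mathbb E|\xi_{ij}-\pi|\le2\pi$,

$$\mathbb E\|\bar G\|\le6T\Delta\,1\{l<2L\}.$$

Second, summing over the remaining links,

$$\mathbb E[G\otimes G\mid\mathcal H]=\bar G\otimes\bar G+\pi(1-\pi)\frac{\sigma^2}{L^2}\sum(\iota_i^-\otimes\iota_i^-)(\iota_j^+\otimes\iota_j^+)'.$$

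The sum has nonnegative entries, with row and column sums at most $L^3T$. Since $\|\bar G\|\le1$, the right side has norm at most $\|\bar G\|+\sigma^2L/T$.

Third, $\|G\|\le\sigma(C+B)$, where $B$ counts the contributing links with $\xi_{ij}=1$. This is a binomial variable with bounded mean. Since $\sigma\le L/T$, we get $\mathbb E\|G\|^3\le C\sigma^3\le C\sigma^2L/T$.

Combining the three bounds,

$$\alpha(l)\le CT\Delta\,1\{l<2L\}+C\,\frac{\Delta^2T^3}L\,1\{l<3T\}.\tag{A.9}$$

We have $T\Delta\le Cc_0L^{-a}$ and $\Delta^2T^3/L\le c_0^2T^{-a}$. Hence $\alpha(l)\le l^{-a}$ when $c_0$ is small enough.

*Step 3: the models cannot be told apart.* In Model $k$, draw $\mu\sim N(0,\delta_kI_p)$. Let $(Y,X)$ be the validation observation, and set $V=\delta_kY$.

Conditionally on $(\xi,V)$, the $p$ coordinates of $(\mu+\varepsilon_1,\dots,\mu+\varepsilon_T,X)$ are i.i.d. centered Gaussian vectors in $\mathbb R^{T+1}$. All variances equal one. The covariance between two training dates is $\Gamma_{ts}+\delta_k$, and the covariance between a training date and the validation observation is $V$.

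In Model 1, consider the event that $|V|\le\delta_0$ and the premise of (A.8) holds. It has probability at least $1/4$. Given this event, $V$ is uniform on $[-\delta_0,\delta_0]$ and $\Gamma_{ts}+\delta_1=\delta_0$ for distinct training dates. The conditional law of $(\mathcal D_T,X,V)$ is therefore exactly its law in Model 0.

The target equals $V/\delta_0$ in Model 0 and $V/\delta_1$ in Model 1. Put $d=\Delta/\delta_1$. The two values differ by at least $d/2$ when $|V|\ge\delta_0/2$, which has probability $1/2$ under the common law. Hence, in at least one of the models,

$$\mathbb P\big(|\hat f(\mathcal D_T,X)-Y|\ge d/4\big)\ge1/16.$$

In that model, the conditional probability of this event given $(\mu,\mathcal D_T)$ is at least $1/32$ with probability at least $1/32$. Whenever this happens, $R(\hat f)\ge d^2/512$. Since $\mu$ is typical with probability tending to one, some fixed typical $\mu$ satisfies

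$$\mathbb P\big(R(\hat f)\ge d^2/512\big)\ge1/40.$$

Finally, $d^2\ge c\min\{1,T^{r-2-\phi}\}\ge c/T$, whereas $R^*\le p^{-\alpha}\le T^{-r/2}\le T^{-2}$. ∎
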